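# Adaptive data-driven predictive control without an excitation assumption, and the price of parameter drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline data can certify a controller for every linear system in a polytope, and online data can tune it to the current system. The optimality theorem of Sanchez, Fele and Limon for such a design requires online data that identify the plant at every step and parameters that stop moving. We remove both requirements.

Assuming the same offline certificate and positive definite cost weights, we construct a predictive controller that meets the constraints and is exponentially input-to-state stable, for arbitrary variation within the polytope and small disturbances. If the parameters move by at most $\delta$ per step and there are no disturbances, we bound its excess cost over a controller that knows their entire future. No controllability is needed.

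For full-dimensional polytopes with invertible state matrices, again without disturbances, we find the best worst-case long-run performance of deterministic controllers. As $\delta\to0$, the relative excess cost-to-go has exact order $\delta$ at its peaks and $\delta^{6/5}$ on average. The proposed controller attains each rate when tuned for it, and the tuning must depend on $\delta$.

## I. Introduction

Min-max predictive control of polytopic systems by linear matrix inequalities (LMIs) goes back to [2], and data informativity [3] allows such designs to be computed from measured trajectories. Sanchez, Fele and Limon [1] combine offline data from the vertices of the polytope with a rolling window of online data. Their Theorem 1 asserts recursive feasibility and robust stability. Once the identified model stops changing, it also asserts optimality among the feasible robustly stabilizing linear gains.

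That theorem assumes that exactly one system explains the window at all times. Drift and noise generally break this assumption, and [1] leaves both for future work. The assumption also conflicts with optimality. If the linear quadratic regulator (LQR) gain is feasible, optimality forces $u_k=Kx_k$ with $K$ fixed, and the window loses rank.

Related results cover parts of the problem. Xie, Berberich and Allgöwer [4] prove feasibility, constraint satisfaction and stability under known variation bounds and noise, while minimizing an upper bound on the cost. Bartos et al. [5] prove stability of certainty-equivalent LQR without excitation on small parameter sets, but do not guarantee optimality. Luo, Gupta and Kolar [6] obtain the optimal regret $\tilde O(V^{2/5}M^{3/5})$ over $M$ steps with total variation $V$, for unconstrained plants excited in every direction by random noise. For constant noise-free plants, Feuer and Goodwin [7] show that adaptation can be made almost free, so that meaningful limits must involve effects such as drift.

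Here we keep only the offline hypotheses of [1], take positive definite weights, and change the controller. We prove the following.

1. Constraint satisfaction and exponential input-to-state stability hold for arbitrary variation in the polytope and small disturbances.
2. Without disturbances, and with slow drift from the start, the cost-to-go is nearly optimal after $n+m(n+1)$ steps, for $n$ states and $m$ inputs. This holds even while constraints are active. The benchmark knows all future parameters, may be nonlinear, and obeys the same robust constraints.
3. If the drift becomes slow after an arbitrary past, then after a transient the input tracks the LQR input, with an error bounded in terms of drift, probing and noise. Without noise, the cost is then close to the unconstrained optimum for known parameters.
4. For noise-free plants in a full-dimensional polytope with invertible state matrices, the resulting long-run rates $\delta$ and $\delta^{6/5}$ are optimal among deterministic controllers.

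Several ingredients are borrowed. Separating safety from performance is the idea of [1], [8]. Probing in proportion to the state appears in [9], and impulse experiments in [10]. Freezing the gain during estimation and falling back on a stabilizing law are used in [6]. Section III is related to the robust fundamental lemma [11], which needs controllability, and to the exact-data results of [12], which do not. Lemma 4 is a counterpart of the certainty-equivalence bound of [13] for models that need not be close to the plant. The lower bound uses the parameter directions that are invisible in closed loop [14], [15], and is in the spirit of the bursting scenarios of [16]. The exponent $6/5$ comes from balancing the probes that drift can conceal against the drift that accumulates between the probes it cannot.

*Paper organization:* Section II states the setting. Sections III and IV contain the lemmas on data and on optimal control. Section V presents the controller and the main theorem, Section VI proves the lower bounds, and Section VII concludes.

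## II. Preliminaries

Consider
$$x_{k+1}=\theta_kz_k+w_k,\qquad \theta_k=[A_k\ \ B_k]\in\Theta,\qquad z_k=(x_k,u_k)\in\mathbb R^{n+m},\tag{1}$$
with measured state and unknown $\theta_k,w_k$. The constraints are $x_k\in\mathcal X$ and $u_k\in\mathcal U$, two polyhedra with the origin in their interior. The stage cost is $\ell(z)=x^TQx+u^TRu$ with $Q,R\succ0$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A parameter sequence has *drift at most $\delta$ from time $\bar k$* if $\|\theta_{k+1}-\theta_k\|\le\delta$ for all $k\ge\bar k$. When no time is mentioned, $\bar k=0$.

### A. Offline data

**Assumption 1.** The set $\Theta$ is a known compact polytope. There are a known gain $K_{\rm r}$, a number $\lambda\in(0,1)$ and state coordinates in which the unit ball $\mathcal E$ satisfies
$$x_0\in\mathcal E\subseteq\mathcal X,\qquad K_{\rm r}\mathcal E\subset\operatorname{int}\mathcal U,\qquad \|A+BK_{\rm r}\|<\lambda\quad\text{for all }[A\ B]\in\Theta .$$

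This follows from the initial feasibility required in [1, Theorem 1]. Indeed, a Schur complement in the strict LMI of [1, Lemma 1] shows that the state-input data of each vertex have full row rank, so they determine that vertex. The same LMI and the strict constraint LMIs supply $K_{\rm r}$ and $\mathcal E$. With noisy offline data, $\Theta$ can be any outer polytope that satisfies Assumption 1.

### B. Admissible inputs and benchmarks

Fix a compact convex symmetric set $\Xi$ with $\mathcal E\subseteq\Xi\subseteq\mathcal X$, and let $|\cdot|_\Xi$ be the norm with unit ball $\Xi$. We require a *backup law* $\kappa:\Xi\to\mathcal U$, with $|\kappa(x)|$ at most a constant times $|x|$, such that
$$|Ax+B\kappa(x)|_\Xi\le\lambda|x|_\Xi\quad\text{for all }[A\ B]\in\Theta .\tag{2}$$
The choice $\Xi=\mathcal E$, $\kappa(x)=K_{\rm r}x$ always works. The *admissible* pairs form the closed convex set
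$$\mathcal Z=\{z\in\Xi\times\mathcal U:\ |\theta z|_\Xi\le\lambda\ \text{for all }\theta\in\Theta\}.$$

For a sequence $\vartheta=(\theta_0,\theta_1,\dots)$ in $\Theta$, for $x\in\Xi$ and for $z\in\mathcal Z$, define
$$V_\vartheta(x)=\min\Big\{\sum_{j\ge0}\ell(z_j):\ x_0=x,\ x_{j+1}=\theta_jz_j,\ z_j\in\mathcal Z\Big\},\tag{3}$$
$$q_\vartheta(z)=\ell(z)+V_{(\theta_1,\theta_2,\dots)}(\theta_0z).$$
Without the constraint $z_j\in\mathcal Z$, the value is a quadratic form $x^TP(\vartheta)x$ and the first optimal input is $K(\vartheta)x$. Completion of squares gives
$$\ell(z)+(\theta_0z)^TP(\theta_1,\theta_2,\dots)\,\theta_0z-x^TP(\vartheta)x=(u-K(\vartheta)x)^TS\,(u-K(\vartheta)x),\tag{4}$$
where $S=R+B_0^TP(\theta_1,\theta_2,\dots)B_0$. We identify $\theta\in\Theta$ with the constant sequence, so $K(\theta)$ is the LQR gain. The first optimal input of (3) for constant $\theta$ is denoted by $\pi(\theta,x)$.

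Write $V_k,q_k,P_k,K_k$ for these objects along the true tail $(\theta_k,\theta_{k+1},\dots)$. We compare the realized cost-to-go $J_k=\sum_{j\ge k}\ell(z_j)$ with two benchmarks.

- The *constrained benchmark* is $V_k(x_k)$. It is at most the cost of any linear gain that respects $\mathcal U$ and contracts robustly by $\lambda$ on an ellipsoid inside $\Xi$ containing $x_k$. Any finite family of the certificates in [1] is covered by taking $\lambda$ close to one and $\Xi$ the convex hull of $\mathcal E$ and their ellipsoids.
- The *unconstrained benchmark* is $J_k^\star=x_k^TP_kx_k$. Without disturbances, it is at most the cost of every input sequence.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on $\Theta,\mathcal X,\mathcal U,Q,R,K_{\rm r},\lambda,\Xi,\kappa$. We write $a\asymp b$ for $cb\le a\le Cb$.

## III. Data informativity without identification

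Online data may never determine the plant. This section shows that they still determine its response to inputs and its free response from the current state.

For $\theta=[A\ B]$ put
$$\mathcal M(\theta)=[B\ \ AB\ \cdots\ A^nB],\qquad W(\theta)=\begin{bmatrix}B&AB&\cdots&A^{n-1}B&0\\0&0&\cdots&0&I\end{bmatrix}.$$
For $\theta,\theta'\in\Theta$ and $E=\theta'-\theta=[E_A\ E_B]$, define
$$d=d(\theta',\theta)=\|\mathcal M(\theta')-\mathcal M(\theta)\|,\qquad \nu(x)=\sum_{i=0}^{n-1}|E_AA^ix|,\qquad \psi(x)=\nu(x)+d\,|x| .$$
The function $d$ is a pseudometric, and $d\le C\|E\|\le C$.

**Lemma 1.** *Let $\|K\|\le C$, $F=A+BK$ and $G=E_A+E_BK$. Then:*

*a) $d\asymp\|EW(\theta)\|\asymp\|E_B\|+\sum_{i<n}\|GF^iB\|$.*

*b) $\nu(Ax+Bu+f)\le C(\nu(x)+d|u|+|f|)$.*

*c) If $x_{j+1}=\theta z_j+f_j$ for $0\le j<n$, then $\nu(x_0)\le C\sum_{j<n}(|Ez_j|+d|u_j|+|f_j|)$.*

*Proof.* a) The blocks $D_i=A'^iB'-A^iB$ satisfy $D_0=E_B$ and $D_{i+1}=A'D_i+E_AA^iB$. This gives the first equivalence. Next,
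$$F^iB=A^iB+\sum_{l<i}A^lB\,KF^{i-1-l}B,$$
so $\|GF^iB\|\le C\|EW(\theta)\|$ for $i<n$. The converse follows in the same way from $A=F-BK$ and $E_A=G-E_BK$.

b) The Cayley–Hamilton theorem gives $\nu(Ax)\le C\nu(x)$, and a) gives $\nu(Bu)\le Cd|u|$.

c) Apply a) to the identity
$$Ez_j=E_AA^jx_0+\sum_{i<j}E_AA^{j-1-i}(Bu_i+f_i)+E_Bu_j.\qquad\blacksquare$$

Set $T=n+m(n+1)$, and define a pattern $\bar e_0,\dots,\bar e_{T-1}\in\mathbb R^m$ as follows. For $p=1,\dots,m$, the vector $\bar e_{p(n+1)-1}$ is the $p$-th unit vector. All other $\bar e_j$ are zero.

**Lemma 2.** *Let $\|K\|\le C$ and $a\ge0$. Suppose that, for $0\le j<T$,*
$$x_{j+1}=\theta z_j+f_j,\qquad u_j=Kx_j+a\bar e_j,\qquad |f_j|\le\varphi,\qquad |Ez_j|\le\varphi .$$
*Then $a\,d\le C\varphi$.*

*Proof.* Let $\sum_{i=0}^n\alpha_is^{n-i}$, with $\alpha_0=1$, be the characteristic polynomial of $F$. Put $M_0=E_B$ and $M_l=GF^{l-1}B$ for $l\ge1$. For $n\le j<T$ and $0\le i\le n$,
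$$Ez_{j-i}=GF^{n-i}x_{j-n}+a\sum_{l=i}^nM_{l-i}\bar e_{j-l}+O(\varphi).$$
Multiply by $\alpha_i$ and sum over $i$. The state term vanishes by Cayley–Hamilton, leaving
$$a\Big|\sum_{l=0}^nN_l\bar e_{j-l}\Big|\le C\varphi,\qquad N_l=\sum_{i=0}^l\alpha_iM_{l-i}.$$
At $j=p(n+1)-1+l$ the sum equals the $p$-th column of $N_l$. Hence $a\|N_l\|\le C\varphi$ for $0\le l\le n$. Since $\alpha_0=1$ and the $\alpha_i$ are bounded, induction gives $a\|M_l\|\le C\varphi$. Lemma 1a) finishes the proof. $\blacksquare$

## IV. Optimal control with an inexact model

We first collect properties of (3) that hold uniformly in the parameter sequence.

**Lemma 3.** *There are $0<c_1<c_2$ and $r_0\in(0,\lambda]$ such that, with $\mu^2=1-c_1/c_2$, the following hold for all sequences $\vartheta,\vartheta'$ in $\Theta$.*

*a) We have $\ell(z)\ge c_1|x|^2$, and both $V_\vartheta(x)$ and $x^TP(\vartheta)x$ lie between $c_1|x|^2$ and $c_2|x|^2$. Optimal trajectories satisfy $|z_j|\le C\mu^j|x|$. Every $z$ with $|z|\le r_0$ is admissible. On the balls of radius $r_0$, the functions $V_\vartheta,q_\vartheta$ and the optimal input agree with their unconstrained versions.*

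*b) For $x,y\in\lambda\Xi$, we have $|V_\vartheta(x)-V_\vartheta(y)|\le C(|x|+|y|)|x-y|$.*

*c) Let $(z_j)$ be the trajectory of $\vartheta$ that starts with $z_0=z\in\mathcal Z$ and is optimal afterwards. Then*
$$q_{\vartheta'}(z)-q_\vartheta(z)\le C\sum_{j\ge0}|z_j|\,|(\theta_j'-\theta_j)z_j| .$$

*d) If $\vartheta$ has drift at most $\delta$, then $|q_\vartheta(z)-q_{\theta_0}(z)|\le C\delta|z|^2$ on $\mathcal Z$, and $\|K(\vartheta)-K(\theta_0)\|\le C\delta$.*

*Proof.* a) Take $c_1=\lambda_{\min}(Q)$. The laws $\kappa$ and $K_{\rm r}$ give the upper bounds. Each problem minimizes a squared Hilbert norm over a nonempty closed convex set of square-summable trajectories, so it has a unique solution. Along that solution the value drops by $\ell(z_j)$ at each step, and so contracts by $\mu^2$. Since $\mathcal Z$ contains a neighborhood of the origin, the unconstrained optimal trajectory from a small state is admissible.

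b) Let $s=\max(|x|_\Xi,|y|_\Xi)\le\lambda$. On $(s/\lambda)\Xi\subseteq\Xi$, the function $V_\vartheta$ is convex with values in $[0,Cs^2]$. It is therefore $Cs$-Lipschitz on $s\Xi$.

c) Let $V_j',q_j'$ refer to the $j$-th tail of $\vartheta'$. Both $\theta'_jz_j$ and $x_{j+1}=\theta_jz_j$ lie in $\lambda\Xi$, and $V'_{j+1}(x_{j+1})\le q'_{j+1}(z_{j+1})$. By b),
$$q_j'(z_j)\le\ell(z_j)+q_{j+1}'(z_{j+1})+C|z_j|\,|(\theta'_j-\theta_j)z_j|.$$
Sum over $j$ and use $q_j'(z_j)\to0$.

d) Apply c) in both directions, with $\|\theta_j-\theta_0\|\le j\delta$ and $|z_j|\le C\mu^j|z|$. Near the origin the two functions are quadratic forms. Their matrices are bounded, differ by $O(\delta)$, and have input blocks at least $R$. The minimizing gains therefore differ by $O(\delta)$. $\blacksquare$

The next lemma shows that $\psi(x)$ controls the error of certainty equivalence, however far the model is from the plant.

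**Lemma 4.** *Let $\theta,\theta'\in\Theta$.*

*a) For all $x$, we have $|(K(\theta')-K(\theta))x|\le C\psi(x)$. In particular, $K$ is Lipschitz on $\Theta$.*

*b) If $\vartheta$ starts at $\theta$ and has drift at most $\delta$, then for $x\in\Xi$,*
$$q_\vartheta(x,\pi(\theta',x))-V_\vartheta(x)\le C|x|\,(\psi(x)+\delta|x|).$$

*Proof.* Write the inputs as $u_j=K_{\rm r}x_j+v_j$ with $v$ square-summable. Let $\mathbf z=\mathcal Ox+\mathcal Tv$ and $\mathbf z'=\mathcal O'x+\mathcal T'v$ be the resulting trajectories of $\theta$ and $\theta'$ from $x$. The four operators are uniformly bounded. Every square-summable trajectory has this form, and $\|v\|_2$ is at most $C$ times its norm.

Take $F,G$ as in Lemma 1 with $K=K_{\rm r}$, and let $\lambda_1=(1+\lambda)/2$. The companion matrix of the characteristic polynomial of $F$ has bounded entries and spectral radius at most $\lambda$. By Cramer's rule, its resolvent is uniformly bounded on the circle of radius $\lambda_1$. Cauchy's formula then gives
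$$F^j=\sum_{i<n}c_{ij}F^i,\qquad |c_{ij}|\le C\lambda_1^j.$$
With Lemma 1a) and b), this yields $|GF^jx|\le C\lambda_1^j\psi(x)$ and $\|GF^jB\|\le C\lambda_1^jd$ for all $j$. Moreover,
$$Ez_j=GF^jx+\sum_{i<j}GF^{j-1-i}Bv_i+E_Bv_j,$$
$$x'_{j+1}-x_{j+1}=(A'+B'K_{\rm r})(x'_j-x_j)+Ez_j .$$
Young's convolution inequality gives
$$\|E\mathbf z\|_2+\|\mathbf z'-\mathbf z\|_2+\|E\mathbf z'\|_2\le C(\psi(x)+d\|v\|_2).\tag{5}$$

a) By (5), $\|(\mathcal O'-\mathcal O)x\|_2\le C\psi(x)$ and $\|\mathcal T'-\mathcal T\|\le Cd$. Equip trajectories with the inner product defined by $\ell$. Then $\mathcal T^*\mathcal T\succeq cI$, and the unconstrained minimizer is $v=-(\mathcal T^*\mathcal T)^{-1}\mathcal T^*\mathcal Ox$. The same holds for $\theta'$, so the two minimizers differ by at most $C\psi(x)$. Their first components differ by $(K(\theta')-K(\theta))x$.

b) Let $z=(x,u)\in\mathcal Z$ with $|u|\le C|x|$. Apply Lemma 3c) in both directions, followed by Cauchy–Schwarz and (5), to get $|q_{\theta'}(z)-q_\theta(z)|\le C|x|\psi(x)$. With Lemma 3d),
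$$|q_{\theta'}(z)-q_\vartheta(z)|\le C|x|(\psi(x)+\delta|x|).$$
By Lemma 3a), the minimizers of $q_{\theta'}(x,\cdot)$ and $q_\vartheta(x,\cdot)$ both have norm at most $C|x|$. Evaluating the last bound at these two inputs proves the claim. $\blacksquare$

## V. Adaptive predictive control under parametric drift

### A. The controller

There are two tuning parameters: a probing amplitude $\varepsilon\in(0,\varepsilon_0]$ and an integer probing period $L\ge1$. The constants $\varepsilon_0,r_1,N,N'$ are fixed below.

Time is divided into cycles numbered $i=0,1,\dots$. A cycle starting at time $t$ has $N$ *adaptive steps*. If $|x_{t+N}|>|x_t|/2$, they are followed by $N'$ *backup steps* with $u_k=\kappa(x_k)$.

*Probing steps.* The first $T$ adaptive steps of cycle $i$ form a *probe* if $i=0$, or if $L$ divides $i$ and $|x_t|\le r_1$. During a probe the input is
$$u_k=Kx_k+e_k,\qquad e_k=\varepsilon|x_t|\,\bar e_{k-t}.\tag{6}$$
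Here $K=K_{\rm r}$ if $i=0$, and otherwise $K=K(\hat\theta_t)$ with $\hat\theta_t$ from (8). Whenever (6) is not admissible, $\kappa(x_k)$ is applied instead. When the probe ends, the controller stores
$$\bar\theta\in\arg\min_{\theta\in\Theta}\big\|[x_{t+1}\cdots x_{t+T}]-\theta\,[z_t\cdots z_{t+T-1}]\big\| .\tag{7}$$

*Predictive steps.* At every other adaptive step the input is $u_k=\pi(\hat\theta_k,x_k)$. With $Z_k=[z_{k-n}\cdots z_{k-1}]$ and $\sigma_k=\|Z_k\|$, the model is
$$\hat\theta_k\in\arg\min_{\theta\in\Theta}\ \sigma_k\|(\theta-\bar\theta)W(\bar\theta)\|+\big\|[x_{k-n+1}\cdots x_k]-\theta Z_k\big\| .\tag{8}$$
The first term retains the input response measured by the last probe, and the second fits the recent trajectory. Ties are broken by any fixed rule.

Problems (7) and (8) are semidefinite programs of fixed size. By Lemma 3a), $\pi$ is computed exactly by a convex program of fixed horizon, with terminal set $|x|\le r_0$ and terminal weight $P(\hat\theta_k)$.

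*Choice of constants.* Every input satisfies $|u_k|\le C|x_k|+|e_k|$, where $e_k=0$ outside probes. So there is $\Gamma\ge1$ such that, for $\varepsilon\le1$ and disturbances bounded by $\omega$,
$$|x_{t+j}|\le\Gamma^j(|x_t|+\omega)\quad\text{within a cycle.}\tag{9}$$
We make the following choices.

- $\varepsilon_0\le1$ is so small that, without disturbances, the first probe stays in $\mathcal E$ and (6) is admissible. The strict conditions in Assumption 1 allow this.
- $r_1\le r_0$ is so small that, if $|x_t|\le r_1$ and $\omega\le r_1$, all pairs given by (6) have norm at most $r_0$.
- $N\ge3T$ satisfies $(c_2/c_1)\mu^{2(N-T)}\Gamma^{2T}\le1/16$.
- $N'$ is so large that $N'$ undisturbed backup steps multiply $|x|$ by at most $\Gamma^{-N}/2$.

### B. Closed-loop properties

Put $H=N+N'$ and $\rho=2^{-1/H}$. Let $\chi_k=1$ if $e_k\ne0$, and $\chi_k=0$ otherwise. Define
$$s_k=\max\{|x_j|:\max(0,k-H)\le j\le k\},\qquad \eta=\frac\delta\varepsilon+\delta L .$$

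**Theorem 1.** *Let Assumption 1 hold. For all sequences with $\theta_k\in\Theta$ and $|w_k|_\Xi\le1-\lambda$, the following hold.*

*i) All the optimization problems are feasible, and $x_k\in\mathcal X$, $u_k\in\mathcal U$ for every $k$.*

*ii) For every cycle start $t$, including $t=0$, and every $k\ge t$,*
$$|x_k|\le C\rho^{k-t}|x_t|+C\sup_{j\ge t}|w_j| .$$

*iii) If $w=0$ and the drift is at most $\delta$ from time $0$, then for every $k\ge T$,*
$$J_k-V_k(x_k)\le C(\varepsilon^2+\eta)\,s_k^2 .$$

*iv) Suppose that from time $\bar k$ the drift is at most $\delta$ and $|w_k|\le\omega$. Then for every $k\ge\bar k+CL$,*
$$|u_k-K(\theta_k)x_k|\le C\big((\varepsilon\chi_k+\eta)s_k+\omega/\varepsilon\big).\tag{10}$$
*If $\omega=0$, then for the same $k$,*
$$J_k-J_k^\star\le C\Big(\eta^2+\varepsilon^2\sum_{j\ge k}\rho^{j-k}\chi_j\Big)s_k^2 .\tag{11}$$

*v) In the setting of iv), let $\omega=0$ and $\|A_k^{-1}\|\le\beta$ for $k\ge\bar k$. There are $c_\beta,C_\beta>0$, depending also on $\beta$, such that if $\varepsilon+\eta\le c_\beta$, then for every $k\ge\bar k+CL$,*
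$$J_k\le\Big(1+C_\beta\eta^2+C_\beta\varepsilon^2\sum_{j\ge k}\rho^{j-k}\chi_j\Big)J_k^\star .\tag{12}$$

*Proof.* **i)** If $x_k\in\Xi$, the backup law makes (3) feasible, and the applied pair is in $\mathcal Z$. Hence $|x_{k+1}|_\Xi\le\lambda+(1-\lambda)=1$. Problems (7) and (8) minimize continuous functions on a compact set.

**ii)** Let $\omega$ bound the disturbances from time $t$ on. By (2), (9) and the choice of $N'$, the next cycle starts at a state of norm at most $|x_t|/2+C\omega$. A cycle lasts at most $H$ steps, and (9) bounds its intermediate states. Iteration gives the claim.

We record a consequence. The window defining $s_k$ contains a cycle start. So, if the disturbances vanish from the beginning of that window,
$$|z_j|\le Cs_j\le C\rho^{j-k}s_k\qquad(j\ge k).\tag{13}$$
The first inequality holds with disturbances as well.

**Estimates common to iii)–v).** We may assume that $\eta$ and $\omega$ are below small constants. Otherwise the bounds in iii) and iv) follow from (13) and $s_k\le C$. Note that $\delta\le\eta$.

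There is a time $\tau_*\ge\bar k$ with three properties: a probe starts at $\tau_*$, every probe from then on applies (6) unchanged, and consecutive probes from then on are at most $CL$ steps apart.

- In iii), take $\bar k=\tau_*=0$ and $\omega=0$. The choices of $\varepsilon_0$ and $r_1$ give the second property. The third holds because, by ii), $|x_k|\le r_1$ after a bounded time.
- In iv) and v), part ii) gives $|x_k|\le r_1$ for $k\ge\bar k+C$. Let $\tau_*\le\bar k+CL$ be the start of the first probe after that time.

*Step 1: the probe model.* Consider a probe starting at $\tau\ge\tau_*$. On it, $x_{j+1}=\theta_\tau z_j+f_j$ with $|f_j|\le C(\delta|x_\tau|+\omega)$ by (9). Since $\theta_\tau$ is a candidate in (7), the vectors $(\bar\theta-\theta_\tau)z_j$ obey a bound of the same form. Lemma 2 gives
$$\varepsilon|x_\tau|\,d(\bar\theta,\theta_\tau)\le C(\delta|x_\tau|+\omega).\tag{14}$$

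*Step 2: the current model.* Suppose (8) is solved at a time $k\ge\tau_*+T$, and let $\tau$ be the start of the last completed probe. Put $\Delta_k=\eta\sigma_k+\omega/\varepsilon$. Since $k-n\ge\tau$, part ii) gives $\sigma_k\le C(|x_\tau|+\omega)$. It follows that
$$\sigma_kd(\bar\theta,\theta_\tau)\le C(\delta\sigma_k+\omega)/\varepsilon .$$
Indeed, if $|x_\tau|>\omega$, use (14) and $\sigma_k\le C|x_\tau|$. Otherwise use $\sigma_k\le C\omega$ and $d\le C$. As $d(\theta_\tau,\theta_k)\le C\delta L$, we obtain $\sigma_kd(\bar\theta,\theta_k)\le C\Delta_k$.

By Lemma 1a), the objective of (8) at $\theta_k$ is at most $C\Delta_k$, and hence so is its value at $\hat\theta_k$. From now on let $E,d,\nu,\psi$ refer to $\theta=\theta_k$ and $\theta'=\hat\theta_k$. Lemma 1a), the triangle inequality and $d\le C$ give
$$(\sigma_k+\omega)\,d\le C\Delta_k,\qquad\|EZ_k\|\le C\Delta_k .\tag{15}$$

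*Step 3: the adaptive inputs.* Let $j$ be a step that uses $\hat\theta_k$. Thus $j=k$, or $k\le j<k+T$ in a probe. For $k-n\le i\le j$ we have $|z_i|\le C(\sigma_k+\omega)$, and $x_{i+1}=\theta_kz_i+f_i$ with $|f_i|\le C\Delta_k$. Lemma 1c) and (15) give $\nu(x_{k-n})\le C\Delta_k$. At most $n+T$ applications of Lemma 1b) then give $\psi(x_j)\le C\Delta_k$.

Write $g_j=q_j(z_j)-V_j(x_j)$. Lemma 4 and $\|\theta_j-\theta_k\|\le T\delta$ yield
$$|(K(\hat\theta_k)-K(\theta_j))x_j|\le C\Delta_k,\tag{16}$$
$$g_j\le C|x_j|\Delta_j\quad\text{at predictive steps.}\tag{17}$$
Also $\sigma_k\le Cs_j$, because $H\ge2T+n$.

*Step 4: the backup steps.* Consider a cycle starting at $t\ge\tau_*$, and put $y=|x_t|+\omega$. The steps $t+T\le j<t+N$ are predictive, and (9) gives $\sigma_j\le Cy$ for them. We use (17), together with Lemma 3b) when there is a disturbance. In that case the states lie in the ball of radius $r_1$, which is inside $\lambda\Xi$. This gives
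$$V_{j+1}(x_{j+1})\le V_j(x_j)-\ell(z_j)+g_j+Cy\omega\le\mu^2V_j(x_j)+Cy(\eta y+\omega/\varepsilon).$$
By (9) and the choice of $N$,
$$|x_{t+N}|^2\le y^2/16+Cy(\eta y+\omega/\varepsilon).$$
For small $\eta$, the right side is at most $|x_t|^2/4$ whenever $\omega/\varepsilon\le c|x_t|$. Backup steps therefore occur only in cycles with $|x_t|<C\omega/\varepsilon$. In particular, none occurs if $\omega=0$.

**iii)** Telescoping gives $J_k-V_k(x_k)=\sum_{j\ge k}g_j$. There are no backup steps. At predictive steps, (17) gives $g_j\le C\eta s_j^2$.

At probing steps with $j\ge T$ we have $|z_j|\le r_0$, so $g_j$ is given by (4). Then (16) and Lemma 3d) give $g_j\le C(\varepsilon^2+\eta^2)s_j^2$. Summing with (13) proves the claim.

**iv)** The states have norm at most $r_0$, so every adaptive input has the form $u_j=K(\hat\theta_k)x_j+e_j$. Thus (16) proves (10) at adaptive steps. At backup steps, the left side of (10) is at most $C|x_k|\le C\omega/\varepsilon$ by Step 4 and (9).

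If $\omega=0$, summing (4) gives
$$J_k-J_k^\star\le C\sum_{j\ge k}|u_j-K_jx_j|^2.$$
Now (10), Lemma 3d) and (13) prove (11).

**v)** It suffices to show that $|x_{j+1}|\ge\gamma|x_j|$ for $j\ge\tau_*+T$, with $\gamma\in(0,1)$ depending on $\beta$. For $k\ge\tau_*+T+H$ this gives $s_k^2\le\gamma^{-2H}|x_k|^2\le C_\beta J_k^\star$, and (11) becomes (12).

Let step $j$ use $\hat\theta_k$. If $\sigma_k=0$, the state is zero from time $k$ on and there is nothing to prove. Otherwise (15) gives $d\le C\eta$. Write $[A\ B]=\theta_k$, $K=K(\theta_k)$ and $\hat K=K(\hat\theta_k)$.

By Cayley–Hamilton, $A^{-1}$ is a polynomial in $A$ of degree less than $n$, with coefficients bounded in terms of $\beta$. Lemma 1b) gives $\psi(A^{-1}Bu)\le C_\beta\eta|u|$, so $\|(\hat K-K)A^{-1}B\|\le C_\beta\eta$ by Lemma 4a). Consequently
$$\det(A+B\hat K)=\det A\,\det(I+\hat KA^{-1}B)=\det(A+BK)+O_\beta(\eta).$$
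With $P=P(\theta_k)$, the LQR gain satisfies
$$RK+B^TP(A+BK)=0,\qquad\text{hence}\qquad (I+BR^{-1}B^TP)(A+BK)=A.\tag{18}$$
Thus $|\det(A+BK)|$ is bounded below. For small $\eta$, the bounded matrix $A_j+B_j\hat K$ therefore has smallest singular value at least $2\gamma$, for some $\gamma\in(0,1)$ depending on $\beta$. Hence
$$|x_{j+1}|\ge2\gamma|x_j|-C|e_j|.$$
Outside probes this is the claim. In a probe starting at $t$, induction gives $|x_j|\ge\gamma^T|x_t|$, so $C|e_j|\le\gamma|x_j|$ once $C\varepsilon\le\gamma^{T+1}$. $\blacksquare$

**Remark 1.** The optimality statement of [1] concerns a noise-free plant that is eventually constant, which is the case $\delta=\omega=0$. By (10), after the transient the controller applies exactly the LQR input, except for $m$ impulses every $L$ cycles. This holds even if the LQR gain is not robustly stabilizing and the data never have full rank. The remaining excess cost is $O(\varepsilon^2)s_k^2$, where $\varepsilon$ is arbitrarily small and does not affect the constants in ii).

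**Remark 2.** If only $x_k+v_k$ is measured, this signal obeys (1) with disturbance $w_k+v_{k+1}-A_kv_k$. For small measurement noise, i), ii) and (10) therefore apply to the measured signal, provided Assumption 1 holds for it with $\mathcal X$ tightened by the noise bound.

## VI. Performance limits under parametric drift

In this section $w=0$ and $x_0\neq0$ is fixed. A *controller* is any deterministic causal map from states to inputs. It may know $\Theta$ and $\delta$, and it need not respect the constraints.

Define the relative excess cost $\mathcal R_k=J_k/J_k^\star-1$, with $\mathcal R_k=0$ if $x_k=0$, and put
$$\Lambda_{\rm peak}(\delta)=\sup\ \limsup_{k\to\infty}\mathcal R_k,\qquad \Lambda_{\rm mean}(\delta)=\sup\ \limsup_{M\to\infty}\frac1M\sum_{k<M}\mathcal R_k .$$
The suprema run over all sequences in $\Theta$ with drift at most $\delta$.

**Theorem 2.** *Let Assumption 1 hold and let $\Theta$ have nonempty interior. There are $c,\varepsilon_1>0$ with the following property. Suppose that, for some $\varepsilon\in(0,\varepsilon_1]$ and some $\delta'>0$, a controller satisfies*
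$$\Lambda_{\rm peak}(\delta')\le\varepsilon^2\qquad\text{or}\qquad\Lambda_{\rm mean}(\delta')\le\varepsilon^3 .$$
*Then, for every $\delta>0$, both $\Lambda_{\rm peak}(\delta)$ and $\Lambda_{\rm mean}(\delta)$ are at least $c\min\{1,\delta^2/\varepsilon^2\}$.*

*Proof.* Both quantities are nondecreasing in $\delta$, so we may assume $\delta\le c_0\varepsilon$ for a small constant $c_0$. By (4) and $J_k\ge\ell(z_k)+J^\star_{k+1}$, for any parameter sequence and $x_k\ne0$,
$$\mathcal R_k\ge c\,|u_k-K_kx_k|^2/|x_k|^2 .\tag{19}$$
Fix an interior point $\theta^\circ=[A^\circ\ B^\circ]$ of $\Theta$ with $A^\circ$ invertible. Let $K^\circ,P^\circ,S^\circ$ be its LQR matrices, and let $F^\circ=A^\circ+B^\circ K^\circ$. By (18), $F^\circ$ is invertible.

*Step 1: a reference trajectory.* Let $\xi=\min\{\delta',\delta/2,\varepsilon^2\}$. Run the controller with $\theta^{\rm ref}_k=\theta^\circ$, except that $\theta^{\rm ref}_k=\theta^\circ+[\xi I\ \ 0]$ whenever $\theta^\circ z_k=0$. This defines a sequence with drift at most $\xi$ along which $x_k$ never vanishes.

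Put $v_k=u_k-K^\circ x_k$ and $p_k=|v_k|/|x_k|$. By Lemmas 3d) and 4a), $\|K_k-K^\circ\|\le C\xi$. So (19) gives $p_k^2\le C(\mathcal R_k+\varepsilon^4)$.

*Step 2: large probes are rare.* Let $\mathcal B=\{k:p_k>a\varepsilon\}$, where $a\ge1$ is a large constant. Under the first hypothesis, $\mathcal B$ is finite. Under the second, Markov's inequality bounds its upper density by $C\varepsilon/a^2$.

In both cases, the times within distance $1/\varepsilon$ of $\mathcal B$ have upper density at most $3C/a^2\le1/2$. Hence
$$\mathcal G=\{k:\operatorname{dist}(k,\mathcal B)\ge1/\varepsilon\}$$
has lower density at least $1/2$.

*Step 3: drift conceals the remaining probes.* For a small constant $b>0$, put
$$h_k=b\delta\min\{1/\varepsilon,\operatorname{dist}(k,\mathcal B)\}.$$
Then $|h_{k+1}-h_k|\le b\delta$. Also $h_kp_k\le ab\delta$, because $h_k$ vanishes on $\mathcal B$.

Let $D_i\in\mathbb R^{n\times m}$ have a one in position $(i,1)$ and zeros elsewhere. For $D\in\{\pm D_1,\dots,\pm D_n\}$ define
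$$\theta_k^D=\theta_k^{\rm ref}+h_kD\begin{bmatrix}-K^\circ-\dfrac{v_kx_k^T}{|x_k|^2}&\ I\end{bmatrix}.$$
The added term annihilates $z_k$. Since the controller is deterministic and causal, all $2n$ sequences produce the reference trajectory.

Their drift is at most $\xi+b\delta(\|K^\circ\|+1+2a)$, which is at most $\delta$ for small $b$. They stay within $C\delta/\varepsilon\le Cc_0$ of $\theta^\circ$, so they lie in $\Theta$ for small $c_0$.

*Step 4: their optimal inputs differ.* The maps $P$ and $K$ are smooth near $\theta^\circ$. This follows from the implicit function theorem, since the linearization $X\mapsto F^{\circ T}XF^\circ-X$ of the Riccati equation is invertible.

Along $\theta(h)=\theta^\circ+hD[-K^\circ\ \ I]$, the gain $K^\circ$ always gives the closed loop $F^\circ$ and the cost matrix $P^\circ$. Therefore $P(\theta(h))\preceq P^\circ$, with equality at $h=0$, and the derivative of $P(\theta(h))$ vanishes there. Differentiating the first identity of (18) gives
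$$K(\theta(h))=K^\circ-h\,(S^\circ)^{-1}D^TP^\circ F^\circ+O(h^2).$$

For $k\in\mathcal G$ we have $h_k=h:=b\delta/\varepsilon$ and $\|\theta_k^D-\theta(h)\|\le\delta$. Let $K_k^D$ and $\mathcal R_k^D$ refer to the sequence $\theta^D$. By Lemmas 3d) and 4a),
$$K_k^{D}-K_k^{-D}=-2h\,(S^\circ)^{-1}D^TP^\circ F^\circ+O(h^2+\delta).$$
Moreover, $\sum_i|D_i^TP^\circ F^\circ x|^2=|P^\circ F^\circ x|^2\ge c|x|^2$. All the sequences share the pair $(x_k,u_k)$. So (19) and the inequality $|u-y|^2+|u-y'|^2\ge|y-y'|^2/2$ give
$$\sum_D\mathcal R_k^D\ge ch^2-C(h^4+\delta^2)\qquad(k\in\mathcal G).$$

Since $h\le bc_0$ and $\delta=h\varepsilon/b$, the right side is at least $ch^2/2$ for small $c_0$ and $\varepsilon_1$. By the density of $\mathcal G$, one of the $2n$ sequences satisfies
$$\limsup_{M\to\infty}\frac1M\sum_{k<M}\mathcal R^D_k\ge c\,\delta^2/\varepsilon^2.$$
The terms $\mathcal R_k^D$ are either all finite or all infinite, so $\limsup_k\mathcal R_k^D$ obeys the same bound. $\blacksquare$

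**Corollary 1.** *Let Assumption 1 hold, let $\Theta$ have nonempty interior, and let $A$ be invertible for every $[A\ B]\in\Theta$. For all small $\delta>0$, the infima over deterministic causal controllers satisfy*
$$\inf\Lambda_{\rm peak}(\delta)\asymp\delta,\qquad\inf\Lambda_{\rm mean}(\delta)\asymp\delta^{6/5}.$$
*The controller of Section V with $L=\lceil1/\varepsilon\rceil$ attains these orders, for $\varepsilon=\delta^{1/2}$ and $\varepsilon=\delta^{2/5}$ respectively. For no fixed controller does either quantity tend to zero with $\delta$.*

*Proof.* By compactness, $\|A^{-1}\|$ is bounded on $\Theta$. With $L=\lceil1/\varepsilon\rceil$ we have $\eta\le3\delta/\varepsilon$, and the times with $\chi_k=1$ have upper density at most $m\varepsilon$. For small $\varepsilon$ and $\delta/\varepsilon$, (12) gives
$$\Lambda_{\rm peak}(\delta)\le C\Big(\varepsilon^2+\frac{\delta^2}{\varepsilon^2}\Big),\qquad\Lambda_{\rm mean}(\delta)\le C\Big(\varepsilon^3+\frac{\delta^2}{\varepsilon^2}\Big).$$
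The stated values of $\varepsilon$ give the upper bounds.

For the lower bounds, apply Theorem 2 with $\delta'=\delta$ and the same values of $\varepsilon$. If its hypothesis fails, the bound holds already. Otherwise its conclusion gives the bound.

Finally, suppose that one of the two quantities tends to zero with $\delta$. The hypothesis of Theorem 2 then holds for every small $\varepsilon$. Taking $\varepsilon=\delta$ bounds that quantity below by $c$, a contradiction. $\blacksquare$

## VII. Conclusions

With positive definite weights, the offline certificate of [1] suffices for a constrained adaptive controller that is stable under arbitrary variation in the polytope. Without disturbances, it is nearly optimal after a transient whenever the drift is slow. The online data need not identify the plant. For full-dimensional polytopes with invertible state matrices, its noise-free long-run excess cost has the best order available to deterministic controllers.

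The constants have not been optimized and may be large. We do not claim sharpness for the bound under active constraints, for the noise term in (10), or for singular state matrices. The lower bounds do not cover randomized controllers.
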